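# A short convergence proof for the optimal linearized symmetric ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Bai and Liu proposed a linearized symmetric ADMM (LSADMM) for separable convex programs with $p+q$ blocks. They identified $q(2+\gamma)/4$ as the optimal lower bound of its proximal parameter $\tau$, where $\gamma\in(0,2)$ is the sum of the dual stepsize and the relaxation factor. We give a short, self-contained proof of this theorem. Its main step bounds the error caused by the indefinite proximal term with one application of the nonexpansiveness of the proximal map. Suppose that a saddle point exists, and that the first $p$ blocks have coefficient matrices of full column rank and proximal weight $\rho>p-1$. Then a single argument gives global convergence and the $\mathcal O(1/t)$ ergodic rate for all $q\ge1$ and all $\tau\ge q(2+\gamma)/4$. For every smaller positive $\tau$, an explicit orbit shows that convergence can fail. We also correct two details of the original preprint: the status of the endpoint, and the constant in the rate for $q\ge2$.

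**Key words.** Alternating direction method of multipliers; Indefinite proximal term; Nonexpansiveness; Global convergence; Complexity

## 1 Introduction

We consider the separable convex program

$$
\min\Big\{\sum_{i=1}^p f_i(x_i)+\sum_{j=1}^q g_j(y_j)\ \Big|\ \sum_{i=1}^pA_ix_i+\sum_{j=1}^qB_jy_j=c,\ \ x_i\in\mathcal X_i,\ y_j\in\mathcal Y_j\Big\}
\tag{1}
$$

in Euclidean spaces, with $c\in\mathbb R^m$. The functions $f_i,g_j$, extended by $+\infty$ outside the closed convex sets $\mathcal X_i,\mathcal Y_j$, are closed, proper and convex. Write $u=(x,y)$, $A=(A_1,\dots,A_p)$ and $B=(B_1,\dots,B_q)$, and let $\theta(u)=f(x)+g(y)$ be the objective. The Lagrangian and the augmented Lagrangian are

$$
L(u,\lambda)=\theta(u)-\langle\lambda,Ax+By-c\rangle,\qquad
\mathcal L_\sigma(u,\lambda)=L(u,\lambda)+\frac\sigma2\|Ax+By-c\|^2 .
$$

Two assumptions are in force throughout: $L$ has a saddle point, and every $A_i$ has full column rank. For any symmetric matrix $M$ we write $\|v\|_M^2=\langle v,Mv\rangle$.

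Linearizing an ADMM subproblem turns it into a proximal step, and allowing an indefinite proximal term makes that step longer. Li, Sun and Toh [8] analyzed indefinite terms in a majorized ADMM. For two blocks, He, Ma and Yuan [5] found the sharp factor $3/4$, and Jiang, Wu and Cai [7] extended it to the relaxed method. Chang, Bai and Liu [2] then introduced the multi-block scheme below. (See also the later article [3]. Our comparisons and corrections concern only the preprint [2].)

**Algorithm 1 (LSADMM [2])**

**Step 0.** Choose $\sigma,\rho,\tau>0$, real numbers $\alpha,\beta$, and a point $w^0=(x^0,y^0,\lambda^0)$. Put $k=0$ and

$$
\gamma=\alpha+\beta,\qquad D_j=\tau r_jI-\sigma B_j^*B_j\quad\text{with}\quad r_j>\sigma\|B_j\|^2 .
\tag{2}
$$

**Step 1.** Compute the $x_i^{k+1}$ in parallel, followed by the residual and the intermediate multiplier:

$$
\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\Big\{\mathcal L_\sigma(x_1^k,\dots,x_i,\dots,x_p^k,y^k,\lambda^k)+\frac{\rho\sigma}2\|A_i(x_i-x_i^k)\|^2\Big\},\\
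s^k&=Ax^{k+1}+By^k-c,\qquad \lambda^{k+\frac12}=\lambda^k-\alpha\sigma s^k .
\end{aligned}
$$

**Step 2.** Compute the $y_j^{k+1}$ in parallel, followed by the new multiplier:

$$
\begin{aligned}
y_j^{k+1}&=\arg\min_{y_j}\Big\{g_j(y_j)-\langle\lambda^{k+\frac12},B_jy_j\rangle+\frac\sigma2\|\beta s^k+B_j(y_j-y_j^k)\|^2+\frac12\|y_j-y_j^k\|_{D_j}^2\Big\},\\
\lambda^{k+1}&=\lambda^{k+\frac12}-\sigma\big(\beta s^k+B(y^{k+1}-y^k)\big).
\end{aligned}
$$

**Step 3.** Increase $k$ by one and return to Step 1.

The main theorem of [2] concerns $\rho>p-1$ and $\gamma\in(0,2)$. It states that LSADMM converges, with an $\mathcal O(1/t)$ ergodic rate, when $\tau>q(2+\gamma)/4$, and that this bound cannot be lowered. Two lines of work supply proofs of such sharp bounds.

In the ADMM literature, the difficulty is placed in the cross term $\langle\lambda^k-\lambda^{k+1},B(y^k-y^{k+1})\rangle$. The proximal matrix is split into a positive and a negative part. The cross term is then estimated twice, by consecutive optimality conditions and by Young's inequality with a tuned parameter, and the two estimates are combined [2, 4, 5]. In [2] this is done within a prediction-correction framework, using ten lemmas and three separate cases. The decisive estimate for $q=1$ is quoted there from [7].

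In the primal-dual literature, the factor $3/4$ appears as the stepsize bound $4/3$ for the Chambolle–Pock method. Li and Yan [9] prove it for a three-function problem, also by estimating a cross term. Ma, Cai, Jiang and Han [10] deduce it from a convergence theorem for indefinite ADMM. Banert, Upadhyaya and Giselsson [1] and Upadhyaya [13] treat a general extrapolation parameter, using Lyapunov functions found with computer assistance.

This paper makes three contributions.

First, we replace the cross-term analysis by a direct bound on the steps of $y$. With $\sigma=1$ and the parameters in the convergent range, it reads

$$
\|B(y^{k+1}-y^k)\|^2\le4\|s^k\|^2+\text{a telescoping term}.
$$

Its proof applies nonexpansiveness once and completes one square. The proximal matrix is never split, and no cases are distinguished. To our knowledge this route to the sharp bound is new. The general idea of comparing consecutive $y$-steps and keeping the previous step in the Lyapunov function is taken from the works above, in particular [5, 8].

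Second, we shorten the remaining steps. A shift of the multiplier makes the metric of [2] block diagonal, so the prediction and correction matrices are not needed. An explicit orbit replaces the eigenvalue analysis of the counterexample.

Third, the result becomes slightly stronger. No rank condition on the $B_j$ is used, and the endpoint $\tau=q(2+\gamma)/4$, which [2] assigns to the nonconvergent range, is shown to be convergent. Our rate constants equal or improve those of [2] when $\tau\ge q$ or $q=1$. In the remaining case the constant printed in [2] is incorrect (Remark 1), and we prove the same rate with a valid one.

Section 2 rewrites the iteration. Section 3 proves convergence, the rate and the optimality of the bound. Section 4 treats $p=0$, and Section 5 concludes.

## 2 A proximal interpretation

Define $R=\operatorname{diag}(\tau r_1I,\dots,\tau r_qI)$ and

$$
P=\sigma\big[(1+\rho)\operatorname{diag}(A_i^*A_i)-A^*A\big],\qquad
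N=R+(1-\gamma)\sigma B^*B,\qquad
K=\frac2\gamma R-\sigma B^*B .
$$

To a point $w=(x,y,\lambda)$ we attach a shifted multiplier $z$ and a quadratic form:

$$
z=\lambda+(1-\gamma)\sigma By,\qquad
\|w\|_H^2=\|x\|_P^2+\|y\|_N^2+\frac1{\gamma\sigma}\|z\|^2 .
\tag{3}
$$

Expanding the last square shows that $H$ is the matrix $\mathcal H$ of [2].

Let $\mathcal W=\operatorname{dom}\theta\times\mathbb R^m$. For $\widetilde w,w\in\mathcal W$, the gap is

$$
G(\widetilde w,w)=L(\widetilde u,\lambda)-L(u,\widetilde\lambda).
$$

This is the quantity written as $\theta(\widetilde u)-\theta(u)+\langle\widetilde w-w,\mathcal F(\widetilde w)\rangle$ in [2]. It is convex in $\widetilde w$, and it is nonnegative when $w$ is a saddle point.

Replacing $(A,B,c,\lambda,\sigma)$ by $(\sqrt\sigma A,\sqrt\sigma B,\sqrt\sigma c,\lambda/\sqrt\sigma,1)$ preserves the algorithm, condition (2), the matrices $R,P,N,K$, and the values of $G$ and $\|\cdot\|_H^2$. **We therefore take $\sigma=1$ from now on.** Put

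$$
d^k=y^{k+1}-y^k,\qquad \mu^k=\lambda^k-\gamma s^k,\qquad
\widetilde\lambda^k=\lambda^k-s^k,\qquad
\widetilde w^k=(x^{k+1},y^{k+1},\widetilde\lambda^k).
$$

All subproblems are strongly convex, so the iterates are well defined. Up to a constant, the objective in Step 2 equals $g_j(y_j)-\langle\mu^k,B_jy_j\rangle+\frac{\tau r_j}2\|y_j-y_j^k\|^2$. Hence Step 2 is

$$
y_j^{k+1}=\operatorname{prox}_{g_j/(\tau r_j)}\Big(y_j^k+\frac{B_j^*\mu^k}{\tau r_j}\Big),\qquad
\lambda^{k+1}=\mu^k-Bd^k,
\tag{4}
$$

where $\operatorname{prox}_h(a)=\arg\min_v\{h(v)+\frac12\|v-a\|^2\}$. The optimality conditions of Steps 1 and 2 are

$$
A^*\widetilde\lambda^k-P(x^{k+1}-x^k)\in\partial f(x^{k+1}),\qquad
B^*\mu^k-Rd^k\in\partial g(y^{k+1}).
\tag{5}
$$

We use two classical facts about a closed proper convex function $h$. The map $\operatorname{prox}_h$ is nonexpansive, that is, $1$-Lipschitz [11]. The graph of $\partial h$ is closed [12, Theorem 24.4].

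## 3 Convergence analysis

In Sections 3.1 and 3.2 we assume

$$
\rho>p-1,\qquad \gamma\in(0,2),\qquad \tau\ge\frac{q(2+\gamma)}4 .
\tag{6}
$$

### 3.1 Basic properties

Since $\|Ax\|^2\le p\sum_i\|A_ix_i\|^2$ and each $A_i$ has full column rank, we have $P\succ0$. Likewise, $\|By\|^2\le q\sum_j\|B_jy_j\|^2$ and (2) give

$$
R\succ\frac\tau qB^*B\succeq\frac{2+\gamma}4B^*B .
\tag{7}
$$

As $\frac{2+\gamma}4>\frac\gamma2>\gamma-1$, it follows that $K\succ0$ and $N\succ0$. By (3), $\|\cdot\|_H$ is a norm.

The first lemma is the usual one-step estimate for ADMM-type methods, in the manner of He and Yuan [6]. It is equivalent to [2, Lemma 4], and we prove it directly.

**Lemma 1** *For all $k\ge0$ and $w\in\mathcal W$,*

$$
\begin{aligned}
&2G(\widetilde w^k,w)+\|x^{k+1}-x^k\|_P^2+\|d^k\|_R^2-\|Bd^k\|^2+(2-\gamma)\|s^k\|^2\\
&\qquad\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2 .
\end{aligned}
\tag{8}
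$$

**Proof.** Let $e=Ax^{k+1}+By^{k+1}-c=s^k+Bd^k$, and let $z,z^k,\widetilde z^k$ be the shifted multipliers of $w,w^k,\widetilde w^k$. Since $\mu^k-\widetilde\lambda^k=(1-\gamma)(e-Bd^k)$, the inclusions (5) say that

$$
\big(-P(x^{k+1}-x^k),\ (1-\gamma)B^*e-Nd^k\big)
$$

is a subgradient of $L(\cdot,\widetilde\lambda^k)$ at $u^{k+1}$. Therefore

$$
\begin{aligned}
G(\widetilde w^k,w)&=L(u^{k+1},\widetilde\lambda^k)-L(u,\widetilde\lambda^k)+\langle\widetilde\lambda^k-\lambda,e\rangle\\
&\le\langle x-x^{k+1},P(x^{k+1}-x^k)\rangle+\langle y-y^{k+1},Nd^k\rangle+\langle\widetilde z^k-z,e\rangle .
\end{aligned}
$$

By (4) we have $z^{k+1}=z^k-\gamma e$, and so

$$
\widetilde z^k=z^k-s^k+(1-\gamma)Bd^k=\frac{z^k+z^{k+1}}2+\frac{2-\gamma}2(Bd^k-s^k).
$$

The three inner products are thus given by

$$
\begin{aligned}
2\langle x-x^{k+1},P(x^{k+1}-x^k)\rangle&=\|x^k-x\|_P^2-\|x^{k+1}-x\|_P^2-\|x^{k+1}-x^k\|_P^2,\\
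2\langle y-y^{k+1},Nd^k\rangle&=\|y^k-y\|_N^2-\|y^{k+1}-y\|_N^2-\|d^k\|_N^2,\\
2\langle\widetilde z^k-z,e\rangle&=\tfrac1\gamma\|z^k-z\|^2-\tfrac1\gamma\|z^{k+1}-z\|^2+(2-\gamma)\big(\|Bd^k\|^2-\|s^k\|^2\big).
\end{aligned}
$$

Add them and use $\|d^k\|_N^2=\|d^k\|_R^2+(1-\gamma)\|Bd^k\|^2$. □

When $w$ is a saddle point, the only negative term on the left of (8) is $-\|Bd^k\|^2$. The next lemma, which is the main step, controls it.

**Lemma 2** *For all $k\ge1$,*

$$
\|Bd^k\|^2-4\|s^k\|^2\le\|d^{k-1}\|_K^2-\|d^k\|_K^2 .
\tag{9}
$$

**Proof.** Write $b=Bd^{k-1}$ and $s=s^k$. By (4), the vector $v=\mu^{k-1}-\mu^k$ equals $b+\gamma s$. The points $y_j^{k+1}$ and $y_j^k$ are values of the same proximal map. Its nonexpansiveness and $\|B_j\|^2\le r_j$ give

$$
\tau r_j\|d_j^k\|^2\le\tau r_j\Big\|d_j^{k-1}-\frac{B_j^*v}{\tau r_j}\Big\|^2
\le\tau r_j\|d_j^{k-1}\|^2-2\langle B_jd_j^{k-1},v\rangle+\frac1\tau\|v\|^2 .
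$$

Sum over $j$ and use $q/\tau\le4/(2+\gamma)$:

$$
\begin{aligned}
\|d^k\|_R^2-\|d^{k-1}\|_R^2
&\le-2\langle b,b+\gamma s\rangle+\frac4{2+\gamma}\|b+\gamma s\|^2\\
&=\frac\gamma2\Big(4\|s\|^2-\|b\|^2-\frac{2-\gamma}{2+\gamma}\|2s-b\|^2\Big).
\end{aligned}
$$

Drop the last square and multiply by $2/\gamma$. Since $K=\frac2\gamma R-B^*B$, the result is (9). □

### 3.2 Convergence holds for $\tau\in\big[\frac{q(2+\gamma)}4,+\infty\big)$

For $\eta\ge0$ and $k\ge1$, put $V_k(w)=\|w^k-w\|_H^2+\eta\|d^{k-1}\|_K^2$. Adding $\eta$ times (9) to (8) gives

$$
2G(\widetilde w^k,w)+\|x^{k+1}-x^k\|_P^2+\|d^k\|_{R-(1-\eta)B^*B}^2+(2-\gamma-4\eta)\|s^k\|^2\le V_k(w)-V_{k+1}(w).
\tag{10}
$$

This inequality explains the threshold. The last coefficient allows $\eta$ up to $\frac{2-\gamma}4$, and hence $1-\eta$ down to $\frac{2+\gamma}4$. Both theorems now follow by standard arguments.

**Theorem 1** *Under the standing assumptions and (6), the sequences $\{w^k\}$ and $\{\widetilde w^k\}$ of LSADMM converge to the same saddle point of $L$.*

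**Proof.** The first inequality in (7) is strict, so we can fix a positive $\eta<\frac{2-\gamma}4$ with $R-(1-\eta)B^*B\succ0$. For any saddle point $w^*$, all terms on the left of (10) are then nonnegative. Thus $V_k(w^*)$ is nonincreasing, $\{w^k\}$ is bounded, and summation gives

$$
x^{k+1}-x^k\to0,\qquad d^k\to0,\qquad s^k\to0 .
$$

In particular, $\widetilde w^k-w^k\to0$ and $\mu^k-\widetilde\lambda^k\to0$.

Let $w^\infty$ be the limit of a subsequence of $\{\widetilde w^k\}$. Passing to the limit in (5) and in $Ax^{k+1}+By^{k+1}-c=s^k+Bd^k$ yields

$$
A^*\lambda^\infty\in\partial f(x^\infty),\qquad B^*\lambda^\infty\in\partial g(y^\infty),\qquad Ax^\infty+By^\infty=c .
$$

So $w^\infty$ is a saddle point. The sequence $V_k(w^\infty)$ is therefore nonincreasing, and it tends to zero along the subsequence. Hence it tends to zero, and $w^k\to w^\infty$. □

**Theorem 2** *Under the assumptions of Theorem 1, let $\eta=\max\{0,1-\tau/q\}$. For all $t\ge1$ and $w\in\mathcal W$,*

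$$
G\Big(\frac1t\sum_{k=1}^t\widetilde w^k,\ w\Big)\le\frac{\|w^1-w\|_H^2+\eta\|y^1-y^0\|_K^2}{2t}.
\tag{11}
$$

*If $\tau\ge q$, then also, for all $t\ge0$,*

$$
G\Big(\frac1{t+1}\sum_{k=0}^t\widetilde w^k,\ w\Big)\le\frac{\|w^0-w\|_H^2}{2(t+1)} .
\tag{12}
$$

**Proof.** By (6) and (7), we have $4\eta\le2-\gamma$ and $R\succeq(1-\eta)B^*B$. So (10) gives $2G(\widetilde w^k,w)\le V_k(w)-V_{k+1}(w)$. Sum over $k=1,\dots,t$ and use the convexity of $G(\cdot,w)$. If $\tau\ge q$, then $\eta=0$ and (10) is just (8), so the sum may start at $k=0$. □

### 3.3 Convergence can fail for $\tau\in\big(0,\frac{q(2+\gamma)}4\big)$

We use the example of [2, Section 3.4], with $A_i=1$ so that the rank assumption holds:

$$
\min\Big\{0\ \Big|\ \sum_{i=1}^px_i+\sum_{j=1}^qy_j=0,\ \ x_i\in\{0\},\ y_j\in\mathbb R\Big\}.
\tag{13}
$$

The origin is a saddle point. The scaling in Section 2 transfers the example to any $\sigma>0$.

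**Theorem 3** *Let $\gamma\in(0,2)$ and $0<\tau<q(2+\gamma)/4$. Take $r_1=\dots=r_q=r$ with $1<r\le\frac{q(2+\gamma)}{4\tau}$, so that (2) holds. Then LSADMM applied to (13) fails to converge from some starting point.*

**Proof.** The polynomial

$$
\chi(\xi)=\tau r(\xi-1)^2+q\big((1+\gamma)\xi-1\big)
$$

has a positive leading coefficient and satisfies $\chi(-1)=4\tau r-q(2+\gamma)\le0$. So it has a root $\xi\le-1$. With $\xi^k$ denoting its $k$th power, set

$$
x^k=0,\qquad y_j^k=\xi^k,\qquad \lambda^k=\big(\tau r(\xi-1)+\gamma q\big)\xi^k .
$$

Then $s^k=q\xi^k$ and $\mu^k=\tau r(\xi-1)\xi^k$, whence

$$
y_j^k+\frac{\mu^k}{\tau r}=y_j^{k+1},\qquad \lambda^{k+1}-\mu^k+Bd^k=\chi(\xi)\xi^k=0 .
$$

By (4), this sequence is an orbit of LSADMM. It does not converge, because $\xi\le-1$. □

Theorems 1–3 complete the proof of the main theorem. The following remarks compare the statements with those of [2].

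**Remark 1 (Rate constants).** Inequality (12) is [2, Theorem 2]. For $q(2+\gamma)/4<\tau<q$, the bounds in [2] involve

$$
C=\tau\|d^0\|_{\mathcal D_0}^2+(1-\tau)\|Bd^0\|^2,\qquad \mathcal D_0=\operatorname{diag}(r_jI-B_j^*B_j).
$$

If $q=1$, then

$$
\eta\|d^0\|_K^2=\frac{2(1-\tau)}\gamma\,\tau\|d^0\|_{\mathcal D_0}^2+\frac{2\tau-\gamma}\gamma\,(1-\tau)\|Bd^0\|^2\le\frac{2-\gamma}\gamma\,C,
$$

so (11) implies [2, Theorem 4].

If $q\ge2$, then [2, Theorem 5] asserts (11) with $\frac{2-\gamma}{\gamma^2}C$ in place of $\eta\|d^0\|_K^2$. This fails for every $\tau$ in the range. Indeed, take (13) with $y_j\in[0,\infty)$ and $r_j=r\in(1,q/\tau]$, and start from $x^0=0$, $y_j^0=1$, $\lambda^0=(\gamma-1)q$. Then $\mu^0=-q$, and (4) gives $w^k=\widetilde w^k=0$ for all $k\ge1$. At $w=0$, the asserted bound reduces to $C\ge0$. But $\tau>1$, so $C=\tau q(r-1)+(1-\tau)q^2$ is negative for $r$ close to $1$.

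**Remark 2 (Boundary values).** At $\tau=q(2+\gamma)/4$, the counterexample in [2] has $r=1$, which (2) excludes. It therefore does not conflict with Theorem 1.

The choice $p=1$, $\rho=0$, mentioned in [2, Remark 2], is also covered. In that case $P=0$, and (8)–(12) remain valid. In the proof of Theorem 1, $V_k$ then controls only $(y^k,\lambda^k)$. The identity $A_1x^{k+1}=s^k-By^k+c$ and the rank assumption supply first the boundedness and then the convergence of $x^k$.

## 4 Full Jacobian splitting of ALM

Let $p=0$, so that $s^k=By^k-c$. In the variables $(y^k,\mu^k)$, the iteration (4) becomes

$$
y_j^{k+1}=\operatorname{prox}_{g_j/(\tau r_j)}\Big(y_j^k+\frac{B_j^*\mu^k}{\tau r_j}\Big),\qquad
\mu^{k+1}=\mu^k-\big[B\big((1+\gamma)y^{k+1}-y^k\big)-\gamma c\big].
$$

This is the linearized Jacobian splitting of the augmented Lagrangian method (ALM) in [2, Algorithm 2], with $\alpha=\gamma$. Any starting pair $(y^0,\mu^0)$ is obtained by taking $\lambda^0=\mu^0+\gamma s^0$. The proofs in Section 3 apply with the $x$-terms deleted. Consequently, if a saddle point exists, (2) holds and $\gamma\in(0,2)$, then $(y^k,\mu^k)$ converges to a saddle point for all $\tau\ge q(2+\gamma)/4$. By Theorem 3, this bound cannot be lowered.

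## 5 Brief conclusion

The optimal parameter range of LSADMM follows from two inequalities. The usual one-step estimate gains $(2-\gamma)\|s^k\|^2$ and, for $\tau<q$, loses at most $(1-\tau/q)\|Bd^k\|^2$. Under (6), nonexpansiveness bounds $\|Bd^k\|^2$ by $4\|s^k\|^2$ up to a telescoping term. The gain covers the loss exactly when $\tau\ge q(2+\gamma)/4$, and below this value an alternating geometric orbit shows that convergence can fail.
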